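\documentclass[11pt,a4paper]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\arraystretch}{1.4}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the quadratic Wasserstein asymptotics for eigenvalues of Haar distributed matrices}}

\vspace{6mm}

{\footnotesize \textbf{Keywords:} compact classical groups, spectral measure, Wasserstein metric, \\ traces of powers, Andr\'eief identity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{2mm}

\begin{abstract}
Let $A$ be a Haar distributed matrix from a compact classical group, and consider the squared $W_2$ distance between the empirical measure of its nontrivial eigenvalues and the uniform measure on the circle. Borda found the asymptotics of its expected value and variance through a long exact computation for each family of groups. We give a short proof, with the same constants and error terms, that treats all the families together. A single factorization of a determinant expresses the relevant covariances through sparse matrices, and the rest is elementary counting. Combined with the central limit theorem for traces of powers, the argument also gives Borda's limit law.
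\end{abstract}

\section{Introduction}

The eigenvalues of a Haar distributed unitary, orthogonal or symplectic matrix repel each other, and so they cover the unit circle far more regularly than independent points. Optimal transport gives one way to quantify this. Meckes and Meckes \cite{MM1,MM2} proved that for an $N \times N$ matrix the expected quadratic Wasserstein distance to the uniform measure is $O(\sqrt{\log N}/N)$. Borda \cite{BO} then found sharp asymptotics for the mean and the variance of the squared distance. The purpose of this paper is to give a short proof of his theorem.

Let $\lambda_{\mathbb{T}}$ be the uniform probability measure on the unit circle $\mathbb{T}$. For Borel probability measures $\mu, \nu$ on $\mathbb{T}$, let $W_2^2(\mu,\nu)$ be the infimum, over all couplings of $\mu$ and $\nu$, of the mean squared arc length distance. Throughout, $N \ge 1$, $G$ is one of
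\[ \mathrm{U}(N), \quad \mathrm{SU}(N), \quad \mathrm{SO}(2N+1), \quad \mathrm{O}(2N+1), \quad \mathrm{SO}(2N), \quad \mathrm{O}^-(2N+2), \quad \mathrm{USp}(2N), \]
and $A \in G$ is Haar distributed. For the coset $\mathrm{O}^-(2N+2)$, this means a Haar orthogonal matrix conditioned to have determinant $-1$. All implied constants are absolute.

An orthogonal matrix $A$ of odd size always has the eigenvalue $\det A$, and a matrix in $\mathrm{O}^-(2N+2)$ always has the eigenvalues $1$ and $-1$. We discard one copy of each of these, and call the remaining eigenvalues nontrivial. Their number is $N_0=N$ for $\mathrm{U}(N)$ and $\mathrm{SU}(N)$, and $N_0=2N$ otherwise. Let $\mu_A$ be the measure that puts mass $1/N_0$ at each of them.

\begin{thm}[{Borda \cite[Theorem 1]{BO}}]\label{main}
For each $G$ listed above, with $c_G$ and $\sigma_G$ as in Table \ref{constants},
\[ \begin{split} \E W_2^2(\mu_A,\lambda_{\mathbb{T}}) &= \frac{2\log N_0 + c_G}{N_0^2} + O\left( \frac{1}{N^3} \right), \\ \Var W_2^2(\mu_A,\lambda_{\mathbb{T}}) &= \frac{\sigma_G}{N_0^4} + O\left( \frac{1}{N^5} \right) . \end{split} \]
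\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$G$ & $\varepsilon_k$ & $c_G$ & $\sigma_G$ \\
\hline \hline
$\mathrm{U}(N)$, $\mathrm{SU}(N)$ & $0$ & $2\gamma+2$ & $2\pi^2/3$ \\
\hline
$\mathrm{SO}(2N+1)$, $\mathrm{O}(2N+1)$ & $\ind{k \text{ odd}}$ & $2\gamma+2+\pi^2/4$ & $4\pi^2/3+14\zeta(3)$ \\
\hline
$\mathrm{SO}(2N)$, $\mathrm{O}^-(2N+2)$, $\mathrm{USp}(2N)$ & $\ind{k \text{ even}}$ & $2\gamma+2+\pi^2/12$ & $4\pi^2/3+2\zeta(3)$ \\
\hline
\end{tabular}
\caption{The sequence $\varepsilon_k$, $k \ge 1$, and the two constants attached to $G$. Here $\gamma$ is Euler's constant and $\zeta(3)=\sum_{k \ge 1} k^{-3}$.}
\label{constants}
\end{table}

The same argument recovers the accompanying limit law.

\begin{thm}[{Borda \cite[Theorem 2]{BO}}]\label{limit}
Let $X_k, Y_k$, $k \ge 1$, be independent standard real Gaussians. As $N \to \infty$ along any of the seven families, $N_0^2 W_2^2(\mu_A,\lambda_{\mathbb{T}}) - 2\log N_0 - c_G$ converges in distribution to
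\[ \xi_G = \sum_{k=1}^{\infty} \frac{X_k^2+Y_k^2-2}{k} \ \text{ for } \mathrm{U}(N), \mathrm{SU}(N), \qquad \xi_G = 2\sum_{k=1}^{\infty} \frac{X_k^2-2\varepsilon_k X_k/\sqrt{k}-1}{k} \ \text{ otherwise}. \]
\end{thm}

Our proof of Theorem \ref{main} quotes two results, both of which are also starting points in \cite{BO}. One is the Weyl integration formula. The other is the identity
\[ W_2^2(\mu,\lambda_{\mathbb{T}}) = \sum_{k \in \mathbb{Z} \setminus \{0\}} \frac{1}{k^2} \left| \int_{\mathbb{T}} z^k \, \mathrm{d}\mu(z) \right|^2, \]
valid for every Borel probability measure $\mu$ on $\mathbb{T}$, see Graham \cite{GR}. If $p_k$ denotes the sum of the $k$th powers of the nontrivial eigenvalues, this identity becomes
\begin{equation}\label{fourier}
S := N_0^2 W_2^2(\mu_A,\lambda_{\mathbb{T}}) = 2\sum_{k=1}^{\infty} \frac{|p_k|^2}{k^2} .
\end{equation}

The difficulty is to control $R(k,\ell) := \Cov(|p_k|^2,|p_\ell|^2)$ when $k$ or $\ell$ is large. In \cite{BO}, every $R(k,\ell)$ is evaluated from the correlation functions of order up to four. Large terms cancel in that expansion, and they are computed exactly by enumerating the solutions of many systems of linear equations. We replace this computation by the inequality
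\begin{equation}\label{rowsum}
\sum_{\ell=1}^{\infty} |R(k,\ell)| \ll k^2 .
\end{equation}
It follows by taking absolute values in a three-term identity (Lemma \ref{identity}) in which the cancellation has already taken place. We neither need nor rederive the explicit finite $N$ variance formulas of \cite[Theorem 4]{BO}.

Several other works are close to ours. For $\mathrm{U}(N)$, Aguirre, Soshnikov and Sumpter \cite[Corollary 4.2]{ASS} computed $R(k,\ell)$ from the correlation functions, and \eqref{rowsum} for this group can be read off from their formula. The unitary case of Theorem \ref{limit} follows from their work, and also from that of Bao and He \cite[Appendix A]{BH}. Pair statistics for the special orthogonal and symplectic groups, including a variance calculation, are treated by Sumpter \cite[Chapter 3]{SU}. The second moments of the $p_k$, and the fact that their joint moments of low degree are exactly Gaussian, are well known, see Diaconis and Shahshahani \cite{DS} and Hughes and Rudnick \cite{HR}. The cases that we need take a few lines in our setting, so we prove them.

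The factorization behind Lemma \ref{identity} is a form of the parametrization of Slater determinants due to Thouless \cite{TH}. Studying linear statistics through the band matrix of a multiplication operator is in the spirit of Breuer and Duits \cite{BD}. Our contribution is to use these tools to prove \eqref{rowsum} for all the groups at once, and to observe that this bound gives the full error term.

\section{Preliminaries}

\subsection{Removing two of the groups}\label{reduction}

The map $(\omega,A) \mapsto \omega A$ is a continuous surjective homomorphism $\mathbb{T} \times \mathrm{SU}(N) \to \mathrm{U}(N)$, and also $\{\pm 1\} \times \mathrm{SO}(2N+1) \to \mathrm{O}(2N+1)$. It therefore carries Haar measure to Haar measure. It multiplies the nontrivial eigenvalues by $\omega$, so it changes no $|p_k|$. Thus, as in \cite{MM1,BO}, we may leave out $\mathrm{SU}(N)$ and $\mathrm{O}(2N+1)$ from all proofs.

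\subsection{The Weyl formula in matrix form}

Let $\Omega=[0,2\pi]$ for $\mathrm{U}(N)$ and $\Omega=[0,\pi]$ otherwise, with normalized Lebesgue measure. The nontrivial eigenvalues are $e^{i\theta_n}$ in the first case and $e^{\pm i\theta_n}$ in the second, where $\theta_1,\ldots,\theta_N \in \Omega$ are listed in random order. Table \ref{bases} gives an orthonormal basis $(\phi_a)_{a \in \Lambda}$ of $L^2(\Omega)$ and a set $I \subset \Lambda$ of $N$ consecutive indices. The Weyl integration formula \cite[Chapter 3]{M} says that $(\theta_1,\ldots,\theta_N)$ has density
\[ \frac{1}{N!} \left| \det \left( \phi_a(x_n) \right)_{a \in I,\, 1 \le n \le N} \right|^2 . \]

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$G$ & $\Lambda$ & $\phi_a(x)$ & $I$ & $s$ \\
\hline \hline
$\mathrm{U}(N)$ & $\mathbb{Z}$ & $e^{iax}$ & $1,\ldots,N$ & $0$ \\
\hline
$\mathrm{SO}(2N+1)$ & $\frac12,\frac32,\ldots$ & $\sqrt{2}\sin ax$ & $\frac12,\ldots,N-\frac12$ & $-1$ \\
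\hline
$\mathrm{SO}(2N)$ & $0,1,\ldots$ & $\sqrt{2}\cos ax$, but $\phi_0=1$ & $0,\ldots,N-1$ & $1$ \\
\hline
$\mathrm{O}^-(2N+2)$, $\mathrm{USp}(2N)$ & $1,2,\ldots$ & $\sqrt{2}\sin ax$ & $1,\ldots,N$ & $-1$ \\
\hline
\end{tabular}
\caption{The data in the Weyl formula, and the coefficient $s$ in \eqref{entries}.}
\label{bases}
\end{table}

Put $J=\Lambda \setminus I$, and note that $\min J \ge N$ when $s \neq 0$. Let $P$ be the orthogonal projection onto $V=\mathrm{span}\{\phi_a : a \in I\}$, and let $Q=\mathrm{Id}-P$. Expanding the two determinants in the density and integrating term by term gives Andr\'eief's identity: for a bounded measurable function $h$, acting by multiplication,
\begin{equation}\label{andreief}
\E \prod_{n=1}^N h(\theta_n) = \det \left( \int_\Omega h \phi_a \overline{\phi_b} \right)_{a,b \in I} = \det (Ph|_V) .
\end{equation}

For $k \ge 1$, let $M_k$ be the operator of multiplication by $2\cos kx$. By the product-to-sum formulas, its matrix in the basis $(\phi_a)$ is
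\begin{equation}\label{entries}
M_k(a,b) = \ind{|a-b|=k} + s \ind{a+b=k} ,
\end{equation}
except that $M_k(0,k)=M_k(k,0)=\sqrt{2}$ for $\mathrm{SO}(2N)$. The corresponding linear statistic is
\[ T_k = \sum_{n=1}^N 2\cos k\theta_n . \]
We have $T_k=p_k+\overline{p_k}$ for $\mathrm{U}(N)$, and $T_k=p_k$ in the other cases.

\section{Moments of the power sums}

The following theorem contains all the moment estimates that we need.

\begin{thm}\label{moments}
Let $v_k=k^2$ for $\mathrm{U}(N)$ and $\mathrm{SU}(N)$, and $v_k=2k^2+4\varepsilon_k k$ otherwise. For all integers $k,\ell \ge 1$, the following hold.
\begin{enumerate}
\item[(i)] $\E |p_k|^2 = \min\{k,N_0\} + \varepsilon_k + O(\ind{k \ge N})$.
\item[(ii)] $\sum_{j=1}^{\infty} |R(k,j)| \ll k^2$.
\item[(iii)] If $k,\ell<N/2$, then $R(k,\ell)=v_k \ind{k=\ell}$.
\end{enumerate}
\end{thm}

\subsection{An exact formula for the covariance}

Define
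\[ m_k=\sum_{a \in I} M_k(a,a), \qquad B_k=QM_kP, \qquad C_k=QM_k(Q-P)M_kP, \qquad D_k=C_k+2m_kB_k . \]
We view $B_k$, $C_k$ and $D_k$ as maps $V \to V^\perp$, that is, as $J \times I$ matrices. Their entries are real. For two such maps, write $\langle B,C \rangle = \Tr(B^*C)$.

\begin{lem}\label{identity}
For all $k,\ell \ge 1$, we have $\E T_k^2 = m_k^2+\langle B_k,B_k \rangle$ and
\begin{equation}\label{cov}
\Cov(T_k^2,T_\ell^2) = \langle D_k,D_\ell \rangle + 2\langle B_k,B_\ell \rangle^2 - 2\Tr \left( (B_k^*B_\ell)^2 \right) .
\end{equation}
\end{lem}

\begin{proof}
For real $t$, the operator $F_k(t)=Pe^{tM_k}|_V$ is positive definite, so we may define $Z_k(t)=Qe^{tM_k}F_k(t)^{-1} : V \to V^\perp$. Inserting $P+Q$ between the two exponentials gives
\[ Pe^{tM_k}e^{uM_\ell}|_V = F_k(t) (\mathrm{Id}+H) F_\ell(u), \qquad \text{where } H=Z_k(t)^*Z_\ell(u) . \]
By \eqref{andreief}, the determinant of the left-hand side is $\E e^{tT_k+uT_\ell}$, and $\det F_k(t)=\E e^{tT_k}$. Hence
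\begin{equation}\label{generating}
\Cov(e^{tT_k},e^{uT_\ell}) = \det F_k(t) \det F_\ell(u) \big( \det(\mathrm{Id}+H)-1 \big) .
\end{equation}

We expand this as a power series in $t$ and $u$. We have $\det F_k(t)=1+m_kt+O(t^2)$, so $\E T_k=m_k$. Also,
\[ Z_k(t) = \Big( tQM_kP+\frac{t^2}{2}QM_k^2P \Big) (P-tPM_kP) + O(t^3) = tB_k+\frac{t^2}{2}C_k+O(t^3) . \]
In particular, the entries of $H$ are divisible by $tu$. Up to terms of degree at least three in these entries, $\det(\mathrm{Id}+H)-1$ equals $\Tr H+\frac12 ((\Tr H)^2-\Tr(H^2))$. Modulo $t^3$ and $u^3$, the right-hand side of \eqref{generating} is therefore
\[ \Big\langle tB_k+\frac{t^2}{2}D_k, \ uB_\ell+\frac{u^2}{2}D_\ell \Big\rangle + \frac{t^2u^2}{2} \Big( \langle B_k,B_\ell \rangle^2-\Tr \left( (B_k^*B_\ell)^2 \right) \Big) . \]
On the left-hand side, the coefficient of $tu$ is $\Cov(T_k,T_\ell)$, and that of $t^2u^2$ is $\frac14 \Cov(T_k^2,T_\ell^2)$. Both claims follow.
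\end{proof}

\subsection{Counting the entries}

\begin{proof}[Proof of Theorem \ref{moments}]
We work with $T_k$ in the first three steps, and return to $p_k$ in the last. Let $r$ be the number of ends at which $I$ borders $J$. Thus $r=2$ for $\mathrm{U}(N)$, and $r=1$ otherwise. Each such end is straddled by exactly $\min\{j,N\}$ pairs $(c,a) \in J \times I$ with $|c-a|=j$.

\medskip
\noindent\textbf{Step 1: second moments.} By \eqref{entries}, $m_k=s\ind{k/2 \in I}$. Hence $|m_k| \le 1$ for all $k$, and $m_k^2=\varepsilon_k$ for $k<N$. Further,
\[ B_k(c,a)^2=\ind{|c-a|=k}+s^2\ind{c+a=k}, \]
even at the exceptional entry. When $s \neq 0$, the pairs with $c+a=k$ correspond to the $a \in I$ with $a \le k-\min J$. There are none if $k<N$, and $\min\{k-N,N\}+O(1)$ if $k \ge N$. Lemma \ref{identity} now gives
\begin{equation}\label{step1}
\E T_k^2 = \begin{cases} 2\min\{k,N\} & \text{if } s=0, \\ \min\{k,2N\}+\varepsilon_k+O(\ind{k \ge N}) & \text{if } s \neq 0. \end{cases}
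\end{equation}

\medskip
\noindent\textbf{Step 2: row sums.} For $j \ge 1$, call $a,b \in \Lambda$ \emph{$j$-linked} if $M_j(a,b) \neq 0$. This means that $b=a \pm j$ when $s=0$, and that $b=|a \pm j|$ when $s \neq 0$. An index is $j$-linked to at most two indices, and two successive $k$-links lead from $a$ either back to $a$ or to an index $2k$-linked to $a$. Since $I$ and $J$ are disjoint, it follows that $B_k(c,a)$ and $D_k(c,a)$ are $O(1)$, and vanish unless $c$ and $a$ are $k$-linked or $2k$-linked.

At most $4j$ pairs $(c,a) \in J \times I$ are $j$-linked, because $a$ must lie within distance $j$ of $J$. On the other hand, a given pair is $j$-linked for at most two values of $j$. Consequently, for every $k$ and every $(c,a)$ respectively,
\begin{equation}\label{sparse}
\sum_{c,a} \big( |B_k(c,a)|+|D_k(c,a)| \big) \ll k, \qquad \sum_{\ell=1}^{\infty} \big( |B_\ell(c,a)|+|D_\ell(c,a)| \big) \ll 1 .
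\end{equation}
Written out in entries, with $a,b \in I$ and $c,d \in J$, the right-hand side of \eqref{cov} is
\[ \sum_{c,a} D_k(c,a)D_\ell(c,a) + 2\sum_{c,a,d,b} B_k(c,a)B_k(d,b) \big( B_\ell(c,a)B_\ell(d,b)-B_\ell(c,b)B_\ell(d,a) \big) . \]
Take absolute values, and sum over $\ell$ first. By \eqref{sparse},
\begin{equation}\label{step2}
\sum_{\ell=1}^{\infty} |\Cov(T_k^2,T_\ell^2)| \ll \sum_{c,a} |D_k(c,a)| + \Big( \sum_{c,a} |B_k(c,a)| \Big)^2 \ll k^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3: low frequencies.} Let $k,\ell<N/2$. When $s \neq 0$, every index within distance $k$ of $J$ is at least $N-k>k$. So, for every group, only the first term of \eqref{entries} contributes to $B_k$ and $C_k$:
\[ B_k(c,a)=\ind{|c-a|=k}, \qquad C_k(c,a)=\pm \ind{|c-a|=2k} . \]
The sign is $+$ if the midpoint $(c+a)/2$ lies in $J$, and $-$ if it lies in $I$. Each sign occurs $k$ times at each of the $r$ ends. The same holds with $\ell$ in place of $k$, hence
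\[ \langle B_k,B_\ell \rangle = rk\ind{k=\ell}, \qquad \langle C_k,C_\ell \rangle = 2rk\ind{k=\ell}, \qquad \langle B_k,C_\ell \rangle = \langle C_k,B_\ell \rangle = 0 . \]
The trace $\Tr((B_k^*B_\ell)^2)$ counts the quadruples $a,b \in I$, $c,d \in J$ with $|c-a|=|d-b|=k$ and $|c-b|=|d-a|=\ell$. As $|c-d| \le k+\ell<N$, the indices $c$ and $d$ lie on the same side of $I$. Then $2k=|c+d-a-b|=2\ell$, which forces $a=b$ and $c=d$. The trace is therefore $rk\ind{k=\ell}$. Its contribution to \eqref{cov} cancels $\langle C_k,C_\ell \rangle$, leaving
\begin{equation}\label{step3}
\Cov(T_k^2,T_\ell^2) = (2r^2k^2+4r\varepsilon_k k) \ind{k=\ell} .
\end{equation}

\medskip
\noindent\textbf{Step 4: from $T_k$ to $p_k$.} If $s \neq 0$, then $T_k=p_k$ and $r=1$, so \eqref{step1}, \eqref{step2} and \eqref{step3} are the three claims. For $\mathrm{U}(N)$, we have $T_k^2=2|p_k|^2+p_k^2+\overline{p_k}^{\,2}$. The rotation $A \mapsto \omega A$ preserves Haar measure and multiplies $p_k$ by $\omega^k$. Averaging over $\omega \in \mathbb{T}$ gives $\E T_k^2=2\E |p_k|^2$, so (i) holds without an error term. It also gives
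\[ \Cov(T_k^2,T_\ell^2) = 4R(k,\ell)+2\ind{k=\ell} \E |p_k|^4 = \begin{cases} 4R(k,\ell) & \text{if } k \neq \ell, \\ 6R(k,k)+2\min\{k,N\}^2 & \text{if } k=\ell . \end{cases} \]
Since $R(k,k) \ge 0$, we get $|R(k,\ell)| \le |\Cov(T_k^2,T_\ell^2)|$, and (ii) follows from \eqref{step2}. Finally, \eqref{step3} with $r=2$ gives (iii), as $(8k^2-2k^2)/6=k^2$.
\end{proof}

\section{Asymptotics of the expected value and the variance}

\begin{proof}[Proof of Theorem \ref{main}]
We must show that $\E S=2\log N_0+c_G+O(1/N)$ and $\Var S=\sigma_G+O(1/N)$. Since $|p_k| \le N_0$, the series \eqref{fourier} converges uniformly on $G$, and its moments may be computed term by term. By Theorem \ref{moments} (i),
\[ \begin{split} \E S &= 2\sum_{k \le N_0} \frac{1}{k} + 2\sum_{k>N_0} \frac{N_0}{k^2} + 2\sum_{k=1}^{\infty} \frac{\varepsilon_k}{k^2} + O\left( \frac{1}{N} \right) \\ &= 2\log N_0+2\gamma+2+2\sum_{k=1}^{\infty} \frac{\varepsilon_k}{k^2} + O\left( \frac{1}{N} \right) . \end{split} \]
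The sum of $k^{-2}$ is $\pi^2/8$ over odd $k$ and $\pi^2/24$ over even $k$. This gives the values of $c_G$ in Table \ref{constants}.

For the variance, let $L \ge 1/2$. By symmetry we may restrict to $k \le \ell$ at the cost of a factor $2$, so Theorem \ref{moments} (ii) yields
\begin{equation}\label{tail}
\sum_{\max\{k,\ell\} \ge L} \frac{|R(k,\ell)|}{k^2\ell^2} \le \sum_{k=1}^{\infty} \frac{2}{k^2\max\{k,L\}^2} \sum_{\ell=1}^{\infty} |R(k,\ell)| \ll \sum_{k=1}^{\infty} \frac{1}{\max\{k,L\}^2} \ll \frac{1}{L} .
\end{equation}
Take $L=N/2$, and apply Theorem \ref{moments} (iii) to the remaining terms. As $v_k \ll k^2$,
\[ \Var S = 4\sum_{k,\ell=1}^{\infty} \frac{R(k,\ell)}{k^2\ell^2} = 4\sum_{k<N/2} \frac{v_k}{k^4} + O\left( \frac{1}{N} \right) = 4\sum_{k=1}^{\infty} \frac{v_k}{k^4} + O\left( \frac{1}{N} \right) . \]
The main term is $2\pi^2/3$ for $\mathrm{U}(N)$, and $4\pi^2/3+16\sum_{k \ge 1} \varepsilon_k k^{-3}$ otherwise. The sum of $k^{-3}$ is $7\zeta(3)/8$ over odd $k$ and $\zeta(3)/8$ over even $k$, so the main term equals $\sigma_G$ in every case.
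\end{proof}

\section{The limit law}

Here we follow the truncation argument of \cite{ASS,BH,BO}, with \eqref{tail} as the tail estimate. We need one further result. It is due to Diaconis and Shahshahani \cite{DS}; for $\mathrm{SO}(N)$ it follows from the moment identities in \cite[Theorem 3]{HR}.

\begin{thm}[\cite{DS,HR}]\label{clt}
Fix $K \ge 1$, and let $A$ be Haar distributed on $\mathrm{U}(N)$, $\mathrm{SO}(N)$ or $\mathrm{USp}(2N)$. As $N \to \infty$, the traces $\Tr(A^k)$, $1 \le k \le K$, converge jointly in distribution to
\[ \sqrt{k/2}\,(X_k+iY_k), \qquad \sqrt{k}X_k+\ind{k \text{ even}} \qquad \text{or} \qquad \sqrt{k}X_k-\ind{k \text{ even}}, \]
respectively, where the $X_k, Y_k$ are independent standard real Gaussians.
\end{thm}

\begin{proof}[Proof of Theorem \ref{limit}]
By Section \ref{reduction} and Table \ref{bases}, it suffices to consider the groups in Theorem \ref{clt}. Among these, $p_k=\Tr(A^k)-1$ for $\mathrm{SO}(2N+1)$, and $p_k=\Tr(A^k)$ otherwise. Since each $X_k$ is symmetric, the variables $|p_k|^2$, $k \le K$, converge jointly in distribution to $k(X_k^2+Y_k^2)/2$ for $\mathrm{U}(N)$, and to $(\sqrt{k}X_k-\varepsilon_k)^2$ otherwise. Moreover, $\E |p_k|^2=k+\varepsilon_k$ once $N>k$. Thus the $K$th partial sum of
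\[ S-\E S = 2\sum_{k=1}^{\infty} \frac{|p_k|^2-\E |p_k|^2}{k^2} \]
converges in distribution to the $K$th partial sum of $\xi_G$.

By \eqref{tail}, the remainder of this series has second moment $O(1/K)$, uniformly in $N$. The same is true for the series defining $\xi_G$, whose terms are independent and centered with variances $O(k^{-2})$. Letting first $N \to \infty$ and then $K \to \infty$, we conclude that $\E f(S-\E S) \to \E f(\xi_G)$ for every bounded Lipschitz function $f$. This proves the claim, because $\E S-2\log N_0-c_G \to 0$ by Theorem \ref{main}.
\end{proof}

\end{document}
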